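# Exact Shadows and Descent for Cyclic Relaxed Douglas-Rachford Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the shadows of the fixed points of the cyclic relaxed Douglas-Rachford mapping are exactly cycles of the cyclic projections algorithm. We answer this for any number of affine, convex or closed sets and every relaxation parameter $\lambda\in[0,1]$. For one convex set and one arbitrary closed set, exactness is guaranteed precisely when $\lambda=0$ or $1/3\le\lambda<1$. On this interval we identify all fixed points, and show that the algorithm discards fewer local minima as $\lambda$ grows. For $0<\lambda<1/3$ it can be trapped on a consistent problem that alternating projections solves from every starting point. Finally, for two sets of positive reach, we show that near both sets the algorithm is a descent method for a weighted least squares function. This yields convergence for semialgebraic sets, with no assumption of consistency or metric subregularity, and identifies the stable fixed points of small gap with local best approximation pairs.

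## 1 Introduction

Let $A_1,\dots,A_m$, $m\ge2$, be nonempty closed subsets of a Euclidean space $\mathbb E$. The feasibility problem is

$$\text{Find } z\in A_1\cap\dots\cap A_m. \tag{1}$$

When the sets are nonconvex, or the problem is *inconsistent* (the intersection is empty), projection algorithms can stop at points that do not solve (1). It then matters which points these are.

Write $P_A$ for the projector onto $A$ and $R_A:=2P_A-\mathrm{Id}$ for the reflector. For $\lambda\in[0,1]$, the relaxed Douglas-Rachford mapping of [12], in the set-valued form used in [14], is

$$T_{i,j}x:=\bigcup_{p\in P_{A_j}x}\Big(\tfrac\lambda2\big(R_{A_i}(2p-x)+x\big)+(1-\lambda)p\Big). \tag{2a}$$

The cyclic relaxed Douglas-Rachford mapping is

$$T:=T_{1,2}\circ T_{2,3}\circ\dots\circ T_{m-1,m}\circ T_{m,1}. \tag{2b}$$

At $\lambda=0$ this is cyclic projections, and at $\lambda=1$ it is the method of Borwein and Tam [6]. Intermediate values were introduced in [15] and performed well on phase retrieval problems in [16].

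The output of the algorithm is read from the *shadows* of a fixed point, that is, its projections. Borwein and Tam [7] showed that for convex sets and $\lambda=1$ the shadows form a cycle of projections. Dinh, Jansen and Luke [9, Proposition 1] proved the same for affine sets and all $\lambda$. They do not expect this to persist beyond affine sets, and prove an approximate version under regularity and neighborhood assumptions [9, Theorem 2]. They also obtain local convergence under metric subregularity [9, Theorem 3]. For the non-cyclic mapping $T_{1,2}$, fixed points were characterized in [13, 14]. Their shadows become fewer as $\lambda$ increases, and this is used in [8] to escape bad local minima.

Here we ask when the exact statement holds. Equivalently, when can one be sure that the algorithm has no traps other than those of cyclic projections? The answer includes a case with no regularity at all: one convex set, one arbitrary closed set, and $\lambda\in[1/3,1)$. Through the product space formulation, this case covers any number of closed sets.

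Section 2 fixes notation. Section 3.1 gives the fixed points for two sets in closed form (Theorem 1) and shows that the ordering in $\lambda$ is opposite to that of the non-cyclic mapping (Corollary 1). Section 3.2 determines, for every $m$, the parameters for which the shadows are exact (Theorem 2). In Section 4 we construct a Lyapunov function for two sets and deduce convergence and stability (Theorem 3).

## 2 Notation and definitions

We write $\operatorname{Fix}T:=\{x\mid x\in Tx\}$, and $\mathbb B_\delta(x)$ for the open ball of radius $\delta$ about $x$. A closed set $C$ has *reach at least* $\rho\in(0,\infty)$ if every point at distance less than $\rho$ from $C$ has a unique projection. Convex sets have this property for every $\rho$.

Part (i) of the first lemma is elementary, and part (ii) is contained in [10, Theorem 4.8].

**Lemma 1** (projections). *Let $C$ be closed, $p\in P_Cy$ and $c\in C$.*

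*(i) The inequality*

$$2\langle y-p,c-p\rangle\le\sigma\|c-p\|^2 \tag{3}$$

*holds with $\sigma=1$, and with $\sigma=0$ if $C$ is convex. Moreover $P_C(p+\alpha(y-p))=\{p\}$ for $\alpha\in[0,1)$.*

*(ii) If $C$ has reach at least $\rho$, then (3) holds with $\sigma=\|y-p\|/\rho$, and $P_C(p+\alpha(y-p))=\{p\}$ whenever $\alpha\geq0$ and $\alpha\|y-p\|<\rho$. On $\{\operatorname{dist}(\cdot,C)<\rho\}$ the projector is continuous, and $\operatorname{dist}^2(\cdot,C)$ is $C^1$ with gradient $2(\mathrm{Id}-P_C)$.*

Let $C_0,C_1,C_2,\dots$ be the $m$-periodic sequence $A_1,A_m,\dots,A_2,A_1,\dots$ in which (2b) visits the sets. A *trajectory* consists of points $x_k,p_k,q_{k+1}$ $(k\ge0)$ with

$$p_k\in P_{C_k}x_k,\qquad q_{k+1}\in P_{C_{k+1}}(2p_k-x_k),\qquad x_{k+1}=p_k+\lambda(q_{k+1}-2p_k+x_k). \tag{4}$$

Thus $x_m\in Tx_0$, and the fixed points of $T$ are the initial points of $m$-periodic trajectories. On such trajectories we read indices modulo $m$.

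**Definition 1** (exact shadows). The mapping $T$ has *exact shadows* if every $m$-periodic trajectory satisfies $p_k\in P_{C_k}p_{k-1}$ for all $k$.

In that case $p_0\in\operatorname{Fix}(P_{A_1}\cdots P_{A_m})$. The property is unchanged by a cyclic relabeling of the sets.

For $m=2$ and $\eta>0$, define

$$\mathcal P_\eta:=\big\{(a,b)\ \big|\ a\in P_{A_1}(a+\eta(b-a)),\ \ b\in P_{A_2}(b+\eta(a-b))\big\}. \tag{5}$$

The set $\mathcal P_1$ consists of the cycles of alternating projections. By Lemma 1(i), $\mathcal P_\eta$ shrinks as $\eta$ grows. If $A_1$ is convex, the first condition in (5) does not depend on $\eta$.

A *local best approximation pair* is a local minimizer of $\|a-b\|$ on $A_1\times A_2$. A fixed point is *stable* if orbits starting close enough to it remain in any prescribed neighborhood. It is *asymptotically stable* if, in addition, nearby orbits converge to it.

Throughout,

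$$s:=\frac{1-\lambda}{1+\lambda},\qquad \theta:=\frac2{1+\lambda},\qquad t:=\frac\lambda{1+\lambda},\qquad \mu:=\frac{1-\lambda}2,$$

so that $\theta=1+s$, $\lambda\theta=1-s=2t$ and $(1-\mu)s=\mu$.

## 3 Analysis of Fixed Points

The algorithm projects onto each set twice per cycle, at $p_k$ and at $q_k$. We show that for two sets these points are often forced to coincide, and then determine the limits of this phenomenon.

### 3.1 Characterization of fixed points

Along a trajectory set

$$
\begin{aligned}
u_k&:=x_k-p_k, & v_k&:=2p_{k-1}-x_{k-1}-q_k, & d_k&:=p_{k-1}-p_k,\\
e_k&:=q_k-p_k, & r_k&:=2u_k-(1-\lambda)v_k, & w_k&:=p_{k-2}-p_k=d_k+d_{k-1}.
\end{aligned}
$$

The vectors $u_k$ and $v_k$ are proximal normals to $C_k$ at $p_k$ and $q_k$, respectively. The next lemma holds for arbitrary closed sets.

**Lemma 2.** *For $k\ge1$,*

$$x_k=p_{k-1}-\lambda v_k,\qquad d_k=u_k+\lambda v_k,\qquad e_k=u_k-u_{k-1}-(1-\lambda)v_k, \tag{6}$$

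$$u_k=s\,d_k+t\,r_k,\qquad (1+\lambda)v_k=2d_k-r_k. \tag{7}$$

*For $k\ge2$,*

$$r_k=\lambda r_{k-1}+(1+\lambda)e_k+(1-\lambda)w_k. \tag{8}$$

*If $\lambda>0$, $p_{-1}$ is any point, $d_0:=p_{-1}-p_0$, and $r_0$ is defined by $u_0=sd_0+tr_0$, then (8) also holds for $k=1$.*

*Proof.* The first two identities in (6) restate (4). The third follows from $q_k=p_{k-1}-u_{k-1}-v_k$. Solving the equations for $d_k$ and $r_k$ in terms of $u_k,v_k$ gives (7). Finally,

$$r_k=e_k+u_k+u_{k-1}=e_k+s\,w_k+t(r_k+r_{k-1}),$$

and multiplying by $1+\lambda$ gives (8). ∎

The following theorem places the fixed points on the segments joining the pairs in $\mathcal P_\theta$.

**Theorem 1** (fixed points for two sets). *Let $m=2$ and $\lambda\in(0,1)$.*

*(i) If $(a,b)\in\mathcal P_\theta$, then $x:=a+s(b-a)$ is a fixed point of $T$, and $P_{A_1}x=\{a\}$.*

*(ii) Consider a 2-periodic trajectory, and suppose that one of the following holds:*

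- *(a) one of the two sets is convex, and $\lambda\ge1/3$;*
- *(b) both sets have reach at least $\rho$, and $\operatorname{dist}(x_k,C_k)<\frac{1+\lambda}2\rho$ for $k=0,1$.*

*Then $q_k=p_k$ for all $k$, $(p_0,p_1)\in\mathcal P_\theta$, and $x_0=p_0+s(p_1-p_0)$.*

*In particular, in case (a), and for all $\lambda\in(0,1)$ if both sets are convex, $T$ has exact shadows and*

$$\operatorname{Fix}T=\Big\{a+\tfrac{1-\lambda}{1+\lambda}(b-a)\ \Big|\ (a,b)\in\mathcal P_{2/(1+\lambda)}\Big\}. \tag{9}$$

*Proof.* Part (i). Since $s<\theta$, Lemma 1(i) gives $P_{A_1}x=\{a\}$. The reflection is $2a-x=b+\theta(a-b)$, so we may take $q_1=b$. Then

$$x_1=a-\lambda\theta(a-b)=b+s(a-b).$$

Exchanging the roles of $a$ and $b$ gives $x_2=x$.

Part (ii). Here $w_k=0$ and $r_{k-2}=r_k$. Applying (8) twice yields

$$(1-\lambda)r_k=e_k+\lambda e_{k-1}. \tag{10}$$

Lemma 1(i), applied at $p_k$ and at $q_k$, gives

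$$2\langle u_k,e_k\rangle\le\sigma_k\|e_k\|^2,\qquad -2\langle v_k,e_k\rangle\le\sigma_k\|e_k\|^2, \tag{11}$$

where $\sigma_k=1$ is always allowed and $\sigma_k=0$ is allowed if $C_k$ is convex. Take the inner product of (10) with $e_k$ and use the definition of $r_k$:

$$\|e_k\|^2+\lambda\langle e_k,e_{k-1}\rangle\le\sigma_k\,\frac{(1-\lambda)(3-\lambda)}2\,\|e_k\|^2. \tag{12}$$

In case (a), let $C_i$ be convex and $j=i+1$. Adding (12) for $(k,\sigma_k)=(i,0)$ and $(j,1)$, we obtain

$$\|e_i+\lambda e_j\|^2+\frac{(1-\lambda)(3\lambda-1)}2\,\|e_j\|^2\le0. \tag{13}$$

If $\lambda>1/3$, it follows that $e_i=e_j=0$.

If $\lambda=1/3$, then $e_i=-\lambda e_j$ and all four inequalities (11) are equalities. Since $d_k=u_k+\lambda v_k$, this gives

$$\langle d_i,e_i\rangle=0,\qquad\langle d_j,e_j\rangle=\tfrac{1-\lambda}2\|e_j\|^2.$$

But $d_i=-d_j$, so $\langle d_i,e_i\rangle=\lambda\langle d_j,e_j\rangle$. Again $e_i=e_j=0$.

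In case (b), use Lemma 1(ii) for $u_k$ and Lemma 1(i) for $v_k$:

$$\langle r_k,e_k\rangle\le\Big(\frac{\|u_k\|}\rho+\frac{1-\lambda}2\Big)\|e_k\|^2.$$

The factor in parentheses is less than $1$. On the other hand, by (10),

$$(1-\lambda)\sum_{k=0}^1\langle r_k,e_k\rangle=\|e_0\|^2+\|e_1\|^2+2\lambda\langle e_0,e_1\rangle\ge(1-\lambda)\big(\|e_0\|^2+\|e_1\|^2\big).$$

Hence $e_0=e_1=0$.

In both cases (10) now gives $r_k=0$, so $u_k=sd_k$ and $v_k=\theta d_k$ by (7). The first identity is the formula for $x_0$. The second, together with $p_k=q_k\in P_{C_k}(q_k+v_k)$, says that $(p_0,p_1)\in\mathcal P_\theta$.

For the last statement, note that $\mathcal P_\theta\subseteq\mathcal P_1$, and that two convex sets satisfy (b) with $\rho$ large. ∎

Formula (9) tells us exactly which cycles of alternating projections the algorithm discards. We indicate the parameter by a superscript.

**Corollary 1** (ordering of the shadows). *Let $m=2$, let $A_1$ be convex and $A_2$ closed, and let $1/3\le\lambda\le\lambda'<1$. Then*

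$$P_{A_1}\operatorname{Fix}T^{\lambda}\ \subseteq\ P_{A_1}\operatorname{Fix}T^{\lambda'}\ \subseteq\ \operatorname{Fix}(P_{A_1}P_{A_2}). \tag{14}$$

*Moreover, the pairs $(a,b)$ in (9) are exactly the pairs of projections computed at the fixed points of the non-cyclic mapping $T_{1,2}^\beta$ with*

$$\beta=\frac2{3+\lambda}\in\Big(\frac12,\frac35\Big].$$

*Proof.* The inclusions follow from (9), because $\theta>1$ and $\theta$ decreases with $\lambda$.

The fixed points of $T^\beta_{1,2}$ are found as in [13, 14]. They are the $x$ for which there are $b\in P_{A_2}x$ and $a=P_{A_1}(2b-x)$ with $x=b+\beta(a-2b+x)$. This equation means that

$$x=b+\tfrac\beta{1-\beta}(a-b),\qquad 2b-x=a+\tfrac1{1-\beta}(b-a).$$

As $A_1$ is convex, the pairs that occur are those of $\mathcal P_{\beta/(1-\beta)}$. Finally, $\beta/(1-\beta)=\theta$ when $\beta=2/(3+\lambda)$. ∎

**Remark 1.** Within the range $[1/3,1)$, the strongest filter of local minima is therefore $\lambda=1/3$. The non-cyclic mapping with any $\beta\ge3/5$ filters at least as much. This agrees with the five-set experiments in [8], although the corollary does not cover them.

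The inclusions in (14) can be strict. If $A_1$ is a point inside the unit circle $A_2$, at distance $\kappa$ from it, then (9) shows that $\operatorname{Fix}T^\lambda\neq\emptyset$ exactly when $\kappa\le(1+\lambda)/2$.

**Remark 2.** For phase retrieval, let $A_1\subseteq\mathbb C^N$ be convex and let $A_2$ prescribe a positive modulus for each coordinate. Then $(a,b)\in A_1\times A_2$ lies in $\mathcal P_\theta$ exactly when $a=P_{A_1}b$ and each ratio $a_i/b_i$ is real and at least $(1-\lambda)/2$. For $\lambda\in[1/3,1)$, the algorithm thus retains precisely those cycles of alternating projections that reproduce at least this fraction of every measured amplitude.

For arbitrary closed sets $B_1,\dots,B_n\subseteq\mathbb E$, one may also take $A_1$ to be the diagonal of $\mathbb E^n$ and $A_2=B_1\times\dots\times B_n$, following Pierra [17]. Theorem 1 then applies with no assumption on the $B_j$.

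### 3.2 Analysis of the shadows: limits of exactness

We give four examples in which exactness fails. The first shows that the threshold $1/3$ is sharp, and that below it the algorithm can be trapped where alternating projections cannot.

**Example 1** (a line and two segments, $0<\lambda<1/3$). Since $s/(1+s)=(1-\lambda)/2<1-2\lambda$, we can choose $c$ with

$$\frac1{1+s}<2c<\frac{1-2\lambda}s.$$

Let $A_1=\mathbb R\times\{0\}$. For $H>0$ put

$$p^*=(0,H),\qquad q^*=\Big(1,H-\frac cH\Big),\qquad \nu=sH-\frac{\lambda^2c}{(1-\lambda^2)H},$$

$$x_0=(0,\nu),\qquad y=R_{A_1}x_0=(0,-\nu),\qquad x_1=\lambda(q^*-y).$$

Then $x_1=(\lambda,(1-s)H+O(1/H))$. As $H\to\infty$,

$$\|y-q^*\|^2-\|y-p^*\|^2\to1-2c(1+s)<0,$$

$$\|x_1-q^*\|^2-\|x_1-p^*\|^2\to1-2\lambda-2cs>0.$$

Fix $H$ so large that both signs hold and $H-c/H>0$. Let $A_2=S\cup S'$, where $S$ is the segment from $p^*$ to $(-L,0)$ and $S'$ is the segment from $q^*$ to $(L,0)$.

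For $\xi=(\xi_1,\xi_2)$ in a bounded set, as $L\to\infty$,

$$\langle\xi-p^*,(-L,0)-p^*\rangle=-L\xi_1+O(1),\qquad \langle\xi-q^*,(L,0)-q^*\rangle=-L(1-\xi_1)+O(1).$$

So for large $L$ we have $P_S=p^*$ near $x_1$, and $P_{S'}=q^*$ near both $x_1$ and $y$. Also $\operatorname{dist}(y,S)\to\|y-p^*\|$. Fixing $L$ large, we conclude that $P_{A_2}=q^*$ near $y$ and $P_{A_2}=p^*$ near $x_1$.

By (4), for $\xi$ near $x_0$,

$$T\xi=\big(0,\ (1-2\lambda)H+\lambda^2(H-c/H+\xi_2)\big).$$

The choice of $\nu$ makes $x_0$ a fixed point, and it is asymptotically stable. Its shadows are $p_0=(0,0)$ and $p_1=p^*$.

On the other hand, let $b\in A_2$ lie off the axis. Moving $b$ slightly down its segment brings it closer to the point $P_{A_1}b$. Hence $\mathcal P_1$ consists only of the two pairs $(a,a)$ with $a=(\pm L,0)\in A_1\cap A_2$. In particular, the shadows above are not exact.

Alternating projections, $b_n\in P_{A_2}a_n$ and $a_{n+1}=P_{A_1}b_n$, satisfies

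$$\|a_n-b_n\|^2\ge\|a_n-a_{n+1}\|^2+\|a_{n+1}-b_{n+1}\|^2.$$

Its steps $a_{n+1}-a_n$ therefore tend to zero, and the cluster points of the bounded sequence $(a_n,b_n)$ lie in $\mathcal P_1$. So it converges to a solution of (1) from every starting point.

**Example 2** (two nonconvex sets, $0<\lambda<1$). Start with $A_1=\{(2,0),(-2,0)\}$ and $A_2=\{(1,1),(5,1)\}$. The symmetry $\xi\mapsto(3,1)-\xi$ exchanges these sets.

For $x_0=(s,s)$ we find $p_0=(2,0)$, $2p_0-x_0=(4-s,-s)$, $q_1=(5,1)$ and $x_1=(3,1)-x_0$. By symmetry $p_1=(1,1)$ and $x_2=x_0$. All the projections used are unique.

Now add the point $p_0+\epsilon(s,1)$ to $A_1$. We have

$$\langle(s,1),x_0-p_0\rangle=s(s-1)<0,\qquad\langle(s,1),p_1-p_0\rangle=1-s>0.$$

For small $\epsilon>0$ the trajectory is therefore unchanged, but $p_0\notin P_{A_1}p_1$.

**Example 3** (three or more convex sets, $0<\lambda<1$). In $\mathbb R$, let $A_1=[0,\infty)$, $A_2=\{0\}$ and $A_3=\dots=A_m=\{1\}$, and let $x_0\ge0$. When $C_k$ is a singleton, $e_k=0$, and (6) gives $u_k=\lambda u_{k-1}+(1-\lambda)d_k$. Since $u_0=0$,

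$$x_{m-1}=u_{m-1}=(1-\lambda)\big(1+\lambda^{m-2}(x_0-1)\big)>0.$$

Then $q_m=0$ and $Tx_0=\lambda x_{m-1}$. So $T$ is a contraction of $[0,\infty)$ with a positive fixed point. At that point $p_m>0=P_{A_1}p_{m-1}$.

**Example 4** (one nonconvex set, $\lambda=1$). In $\mathbb R$, let $A_1=\{-1,2\}$, $A_2=\dots=A_m=\{0\}$ and $x_0=1$. Then $p_0=2$, $x_1=\dots=x_{m-1}=-1$, $q_m=2$ and $x_m=1$. The trajectory is periodic, but $p_m=2\ne-1=P_{A_1}p_{m-1}$.

Together with Theorem 1, these examples give the complete answer. Assign to each index $j=1,\dots,m$ one of the types *affine*, *convex* or *closed*. Let $\Lambda$ be the set of $\lambda\in[0,1]$ for which $T$ has exact shadows in every Euclidean space, for every choice of nonempty closed sets $A_j$ of the assigned types.

**Theorem 2** (exact shadows). *The set $\Lambda$ is as follows.*

| Number of sets | Types | $\Lambda$ |
|---|---|---|
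| $m=2$ | neither is of type closed | $[0,1]$ |
| $m=2$ | exactly one is of type closed | $\{0\}\cup[1/3,1)$ |
| $m=2$ | both are of type closed | $\{0\}$ |
| $m\ge3$ | all are of type affine | $[0,1]$ |
| $m\ge3$ | none of type closed, at least one of type convex | $\{0,1\}$ |
| $m\ge3$ | at least one is of type closed | $\{0\}$ |

*Proof.* We first establish exactness. For $\lambda=0$ we have $x_k=p_{k-1}$, so there is nothing to prove. Theorem 1 covers $\lambda\in(0,1)$ in the first row and $\lambda\in[1/3,1)$ in the second.

The two remaining cases are known, from [9, Proposition 1] and [7, Lemma 2.7], and we include the short arguments. If $C_k$ is affine, then $v_k$ is orthogonal to it, so $p_k=P_{C_k}(p_{k-1}-\lambda v_k)=P_{C_k}p_{k-1}$. If all sets are convex and $\lambda=1$, then $e_k=u_k-u_{k-1}$, and summing over a period gives

$$\sum_k\|e_k\|^2=2\sum_k\langle u_k,e_k\rangle\le0.$$

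Thus $q_k=p_k$, and $d_k=u_k+v_k$ is normal to $C_k$ at $p_k$.

All other parameters are excluded by the examples, after a cyclic relabeling. Example 1 excludes $(0,1/3)$ in the second row, and Example 2 excludes $(0,1)$ in the third. Example 3 excludes $(0,1)$ in the last two rows. Example 4 excludes $\lambda=1$ whenever some set is of type closed. ∎

## 4 Quantitative convergence analysis

The identities of Lemma 2 also control the iteration away from its fixed points. We work under the following assumption, which the product space formulation of Remark 2 satisfies whenever each $B_j$ has reach at least $\rho$.

**Assumption 1.** We have $m=2$ and $\lambda\in(0,1)$, and both sets have reach at least $\rho$.

Define the weighted least squares function

$$f(z):=\frac{\operatorname{dist}^2(z,A_1)}\mu+\frac{\operatorname{dist}^2(z,A_2)}{1-\mu}.$$

On $U:=\{x\mid\operatorname{dist}(x,A_1)<\rho\}$ define

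$$h(x):=(1-\mu)x+\mu P_{A_1}x,\qquad V:=f\circ h.$$

By Lemma 1, $P_{A_1}h(x)=P_{A_1}x$, and $h$ is a homeomorphism of $U$ onto $\{\operatorname{dist}(\cdot,A_1)<(1-\mu)\rho\}$. Its inverse is $z\mapsto P_{A_1}z+(z-P_{A_1}z)/(1-\mu)$.

We will show that $V$ decreases under $T$. Merit functions for non-cyclic Douglas-Rachford splitting with one smooth term are known from [11, 18]; the function $V$ serves the same purpose here.

Extend a trajectory by a point $p_{-1}\in A_2$, as in Lemma 2, and set

$$\Phi_k:=\|d_k\|^2+\frac{\lambda^2}{1-\lambda^2}\|r_k\|^2\qquad(k\ge0).$$

The next lemma relates this quantity to $V$.

**Lemma 3.** *Let $k$ be even and $x_k\in U$. Then $V(x_k)\le\Phi_k$, with equality if $p_{k-1}\in P_{A_2}h(x_k)$. In the latter case, if $V(x_k)<\rho^2$, then*

$$\nabla f(h(x_k))=\frac{4\lambda}{1-\lambda^2}\,r_k.$$

*Proof.* Put $z=h(x_k)=p_k+(1-\mu)u_k$. Since $u_k=sd_k+tr_k$,

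$$z-p_k=\mu d_k+\tfrac\lambda2r_k,\qquad z-p_{k-1}=-(1-\mu)d_k+\tfrac\lambda2r_k.$$

Using $\mu(1-\mu)=(1-\lambda^2)/4$, we get

$$\frac{\|z-p_k\|^2}\mu+\frac{\|z-p_{k-1}\|^2}{1-\mu}=\Phi_k.$$

As $p_k=P_{A_1}z$ and $p_{k-1}\in A_2$, the first claim follows. If $V(x_k)<\rho^2$, then $z$ is at distance less than $\rho$ from both sets, and Lemma 1(ii) gives the gradient. ∎

The following estimate is the core of this section.

**Lemma 4.** *Let $k\ge1$, $\|u_k\|\le\sigma\rho$ and $\lambda\|v_k\|\le\omega\rho$. Then*

$$\Phi_{k-1}-\Phi_k\ge\|r_k-e_k-(1-t)w_k\|^2+Q(e_k,w_k), \tag{15}$$

*where*

$$Q(e,w):=\Big(\frac{2t}s(1-\sigma)-\omega\Big)\|e\|^2+2(t+\omega)\langle e,w\rangle+(1-t^2-\sigma-\omega)\|w\|^2.$$

*The form $Q$ is positive definite for*

$$(\sigma,\omega)=\big(\tfrac15+\tfrac9{20}t,\ \tfrac9{20}t\big)\qquad\text{and for}\qquad(\sigma,\omega)=\big(\tfrac9{20}s,\ \tfrac9{10}t\big). \tag{16}$$

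*Proof.* We drop the index $k$. From $d_{k-1}=w-d$ and (8),

$$\Phi_{k-1}-\Phi_k=\|w\|^2-2\langle d,w\rangle+\frac{\|r-(1+\lambda)e-(1-\lambda)w\|^2-\lambda^2\|r\|^2}{1-\lambda^2}.$$

Since $d=u+\lambda v$ and $(1-\lambda)v=2u-r$, we can write $2\langle d,w\rangle=N-\frac{2\lambda}{1-\lambda}\langle r,e\rangle$, where

$$N:=2\langle u,w\rangle+2\lambda\langle v,w-e\rangle+\frac{4\lambda}{1-\lambda}\langle u,e\rangle.$$

Expanding and completing the square gives

$$
\begin{aligned}
\Phi_{k-1}-\Phi_k+N&=\|r\|^2-2\langle r,e+(1-t)w\rangle+\tfrac1s\|e\|^2+2\langle e,w\rangle+(1+s)\|w\|^2\\
&=\|r-e-(1-t)w\|^2+\tfrac{2t}s\|e\|^2+2t\langle e,w\rangle+(1-t^2)\|w\|^2.
\end{aligned}
$$

Now $w=p_{k-2}-p_k$, $w-e=p_{k-2}-q_k$ and $e=q_k-p_k$, and all three points $p_{k-2},p_k,q_k$ lie in $C_k$. Lemma 1(ii) therefore yields

$$N\le\sigma\|w\|^2+\omega\|w-e\|^2+\tfrac{2t}s\,\sigma\|e\|^2.$$

This proves (15).

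Recall that $0<t<1/2$ and $s=1-2t$. For the first pair in (16), the coefficient of $\|e\|^2$ is $1.15\,t/s>0$, and the determinant of $Q$ is

$$\tfrac ts\,(0.92-3.1375\,t+3.055\,t^2).$$

The quadratic has negative discriminant, so the determinant is positive.

For the second pair, the coefficient of $\|e\|^2$ is $(0.2+3.6\,t)\,t/s>0$, and the determinant is

$$\tfrac ts\,(0.11-1.63\,t+7.02\,t^2-3.6\,t^3).$$

For $t\le1/4$ the cubic is at least $0.11-1.63\,t+6.12\,t^2$, which has negative discriminant. For $1/4\le t\le1/2$ it is at least $0.11-1.63\,t+5.22\,t^2$, which is increasing there and positive at $t=1/4$. ∎

Set

$$\Omega:=\{x\in U\mid V(x)\le\rho^2/25\}.$$

For $x\in\Omega$ we have $\operatorname{dist}(x,A_1)\le\frac{\sqrt\mu}{1-\mu}\cdot\frac\rho5\le\frac{\sqrt2}5\rho$, so $\Omega$ is closed. It is bounded if one of the sets is bounded. It contains every $x\in A_1$ with $\operatorname{dist}(x,A_2)\le\rho/8$.

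**Proposition 1** (descent). *Let Assumption 1 hold, and let $W$ be one of the following:*

- *(a) the set $\Omega$;*
- *(b) a sufficiently small ball about $\bar x=a+s(b-a)$, where $(a,b)\in\mathcal P_1$ and $\|a-b\|\le\frac9{20}\rho$.*

*Then $T$ is single-valued and continuous on $W$, $TW\subseteq U$, and there is $\gamma>0$ such that*

$$V(Tx)\le V(x)-\gamma\big(\|Tx-x\|^2+\|\nabla f(h(x))\|^2\big)\qquad\forall x\in W. \tag{17}$$

*In particular $T\Omega\subseteq\Omega$. A point $x\in W$ is fixed if and only if $x=a'+s(b'-a')$ for some $(a',b')\in\mathcal P_1$ with $\|a'-b'\|<\rho/2$. In that case $a'=P_{A_1}x$ and $b'=P_{A_2}h(x)$.*

*Proof.* Take a trajectory with $x_0=x$ and $p_{-1}\in P_{A_2}h(x)$, so that $\Phi_0=V(x)$. We claim that for $k=1,2$ the vectors $u_k,v_k$ have norm less than $\rho$, and that Lemma 4 applies with a positive definite form $Q$ independent of $x$.

Case (a). Suppose $\Phi_{k-1}\le\rho^2/25$, which is true for $k=1$. Since $p_{k-2}\in C_k$, the Cauchy-Schwarz inequality gives

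$$\|v_k\|\le\|d_{k-1}+u_{k-1}\|=\frac{\|2d_{k-1}+\lambda r_{k-1}\|}{1+\lambda}\le\frac{\sqrt{5\Phi_{k-1}}}{1+\lambda}\le\frac{9\rho}{20(1+\lambda)},$$

and then

$$\|u_k\|\le\|x_k-p_{k-2}\|\le\|d_{k-1}\|+\lambda\|v_k\|\le\big(\tfrac15+\tfrac9{20}t\big)\rho.$$

So the first pair in (16) applies. Hence $\Phi_k\le\Phi_{k-1}$, and the argument repeats for $k=2$.

Case (b). Since $\theta\|a-b\|<\rho$, Lemma 1(ii) gives $(a,b)\in\mathcal P_\theta$. Along the trajectory of $\bar x$ in Theorem 1(i),

$$\|u_k\|=s\|a-b\|\le\tfrac9{20}s\rho,\qquad\lambda\|v_k\|=2t\|a-b\|\le\tfrac9{10}t\rho,\qquad\|v_k\|<\rho.$$

All projections involved are therefore unique and continuous nearby. On a small ball, the hypotheses of Lemma 4 hold with $(\sigma,\omega)$ as close as we like to the second pair in (16). Positive definiteness is an open condition, so the claim follows. As $V(\bar x)=\|a-b\|^2$, we may also assume that $V<\rho^2/4$ on $W$.

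In both cases, the claim shows that $T$ is single-valued and continuous on $W$ and that $x_2\in U$. By (15), there is $\gamma_0>0$ such that

$$V(x)-V(Tx)\ge\Phi_0-\Phi_2\ge\gamma_0\sum_{k=1}^2\big(\|r_k\|^2+\|e_k\|^2+\|w_k\|^2\big).$$

By (8) and (7),

$$\lambda r_0=r_1-(1+\lambda)e_1-(1-\lambda)w_1,\qquad x_2-x_0=-w_2+s(w_2-w_1)+t(r_2-r_0).$$

The sum above therefore bounds a positive multiple of $\|r_0\|^2+\|x_2-x_0\|^2$. Lemma 3 now gives (17).

If $x\in W$ is fixed, then (17) forces $r_0=0$. Thus $x=p_0+s(p_{-1}-p_0)$ and $\|p_0-p_{-1}\|^2=V(x)<\rho^2/4$. The point $h(x)=(1-\mu)p_0+\mu p_{-1}$ projects onto $p_0\in A_1$ and onto $p_{-1}\in A_2$, so $(p_0,p_{-1})\in\mathcal P_1$ by Lemma 1(ii).

Conversely, a pair $(a',b')\in\mathcal P_1$ with $\|a'-b'\|<\rho/2$ lies in $\mathcal P_\theta$, and Theorem 1(i) applies. The formulas for $a'$ and $b'$ follow from Lemma 1(i). ∎

If the sets are semialgebraic, so is $f$. At a fixed point $\bar x\in W$, the Łojasiewicz inequality [5, Theorem 3.1] then provides $c>0$ and $\vartheta\in[1/2,1)$ with

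$$|f(z)-f(h(\bar x))|^\vartheta\le c\,\|\nabla f(z)\|\qquad\text{for all } z\text{ near }h(\bar x). \tag{18}$$

We can now state the convergence theorem. The passage from (17) and (18) to convergence and stability follows the arguments of [1, 2, 3].

**Theorem 3** (convergence and stability). *Let Assumption 1 hold, and let $x^{(n+1)}\in Tx^{(n)}$.*

*(i) If $x^{(0)}\in\Omega$, then $\sum_n\|x^{(n+1)}-x^{(n)}\|^2<\infty$, and every cluster point is a fixed point $a+s(b-a)$ with $(a,b)\in\mathcal P_1$.*

*(ii) If, in addition, both sets are semialgebraic and one is bounded, then the sequence has finite length and converges to such a point $\bar x$. The convergence is R-linear if $\vartheta=1/2$ in (18). Otherwise*

$$\|x^{(n)}-\bar x\|=O\big(n^{-(1-\vartheta)/(2\vartheta-1)}\big).$$

*(iii) Let $(a,b)\in\mathcal P_1$ with $\|a-b\|\le\frac9{20}\rho$, and let $\bar x=a+s(b-a)$. Then $\bar x$ is asymptotically stable if and only if $(a,b)$ is a local best approximation pair that is isolated in $\mathcal P_1$.*

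*(iv) In the setting of (iii), if both sets are semialgebraic, then $\bar x$ is stable if and only if $(a,b)$ is a local best approximation pair. In that case every sequence starting near $\bar x$ converges to a fixed point, at the rates in (ii).*

*Proof.* Part (i). Sum (17), and use the closedness of $\Omega$, the continuity of $T$, and the description of the fixed points in Proposition 1.

Part (ii). Let $\bar x$ be a cluster point, and put $\varepsilon_n:=V(x^{(n)})-V(\bar x)$, so that $\varepsilon_n\downarrow0$. Choose $\delta>0$ so that (18) holds on $h(\mathbb B_\delta(\bar x))$. Whenever $x^{(n)}\in W\cap\mathbb B_\delta(\bar x)$, inequalities (17) and (18) give

$$\varepsilon_n-\varepsilon_{n+1}\ge\frac\gamma{c^2}|\varepsilon_n|^{2\vartheta},\qquad \varepsilon_n-\varepsilon_{n+1}\ge\frac{2\gamma}c|\varepsilon_n|^\vartheta\,\|x^{(n+1)}-x^{(n)}\|. \tag{19}$$

If also $\varepsilon_{n+1}\ge0$, concavity of $\varepsilon\mapsto\varepsilon^{1-\vartheta}$ yields

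$$\|x^{(n+1)}-x^{(n)}\|\le K\big(\varepsilon_n^{1-\vartheta}-\varepsilon_{n+1}^{1-\vartheta}\big),\qquad K:=\frac c{2\gamma(1-\vartheta)}. \tag{20}$$

(When $\varepsilon_n=0$, both sides vanish by (17).)

Pick $n_0$ with $\|x^{(n_0)}-\bar x\|+K\varepsilon_{n_0}^{1-\vartheta}<\delta$. By (20) and induction, the sequence stays in $\mathbb B_\delta(\bar x)$ from then on and has finite length. Moreover $\|x^{(n)}-\bar x\|\le K\varepsilon_n^{1-\vartheta}$ for $n\ge n_0$.

If $\vartheta=1/2$, the first inequality in (19) shows that $\varepsilon_n$ decreases geometrically. If $\vartheta>1/2$, it gives, as long as $\varepsilon_{n+1}>0$,

$$\varepsilon_{n+1}^{1-2\vartheta}-\varepsilon_n^{1-2\vartheta}\ge(2\vartheta-1)\gamma/c^2.$$

The rates follow.

Part (iii). Let $W$ be the ball of Proposition 1(b). The description of the fixed points there shows that $(a,b)$ is isolated in $\mathcal P_1$ if and only if $\bar x$ is an isolated fixed point.

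Next, $(a,b)$ is a local best approximation pair if and only if $\bar x$ is a local minimizer of $V$. Indeed, $h$ is a homeomorphism, $h(\bar x)=(1-\mu)a+\mu b$, and $f(h(\bar x))=\|a-b\|^2$. For $z$ near $h(\bar x)$ and $(a',b')\in A_1\times A_2$,

$$f(z)\ge\|P_{A_1}z-P_{A_2}z\|^2,\qquad f\big((1-\mu)a'+\mu b'\big)\le\|a'-b'\|^2.$$

These two inequalities and the continuity of the projectors give the two implications.

If $\bar x$ is asymptotically stable, it is an isolated fixed point. Moreover, for $x$ near $\bar x$, (17) gives $V(x)\ge\lim_nV(T^nx)=V(\bar x)$.

Conversely, suppose that $\bar x$ is an isolated fixed point and a local minimizer of $V$. For $x\ne\bar x$ near $\bar x$, (17) and the continuity of $T$ give $V(x)>V(Tx)\ge V(\bar x)$. Thus $V$ is a strict Lyapunov function at $\bar x$, and $\bar x$ is asymptotically stable.

Part (iv). Define $\varepsilon_n$ as in (ii), and take $\delta$ so small that $\mathbb B_\delta(\bar x)\subseteq W$ and (18) holds on $h(\mathbb B_\delta(\bar x))$.

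Suppose that $\bar x$ is a local minimizer of $V$. For all small $\delta$ we have $V\ge V(\bar x)$ on $\mathbb B_\delta(\bar x)$ and on its image under $T$. By (20), any sequence with $\|x^{(0)}-\bar x\|+K\varepsilon_0^{1-\vartheta}<\delta$ stays in $\mathbb B_\delta(\bar x)$ and has finite length. This proves stability and convergence. By (19), $\varepsilon_n\to0$, and the rates follow as in (ii).

If $\bar x$ is not a local minimizer, there are starting points arbitrarily close to it with $\varepsilon_0<0$. By (19), $V$ then drops by at least $\gamma c^{-2}|\varepsilon_0|^{2\vartheta}$ at every step taken from $\mathbb B_\delta(\bar x)$. Since $V\ge0$, the sequence leaves this ball. ∎

**Remark 3.** For two sets, Theorem 3 replaces the hypotheses of [9, Theorem 3] on existence of fixed points, metric subregularity and nested neighborhoods by conditions on the sets and the starting point. If the sets are semialgebraic with reach at least $\rho$ and one is bounded, the algorithm converges for every $\lambda\in(0,1)$ from any $x^{(0)}\in A_1$ within $\rho/8$ of $A_2$. For $\lambda=0$, convergence results of this type are known; see [4]. Theorem 3 makes no claim about the mapping (2b) with $m\ge3$.

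**Remark 4** (the constant $9/20$). A bound on the gap is needed in parts (iii) and (iv), and ours cannot be improved by much. Let $A_2$ be the unit circle, so that $\rho=1$. Let $A_1=\{a\}$ with $a=(0.51,0)$, and let $\lambda=1/9$. With $b=(1,0)$, the pair $(a,b)$ is the unique best approximation pair and the only element of $\mathcal P_1$. Its gap is $0.49$. Here

$$T_{2,1}x=\lambda x+\lambda P_{A_2}(2a-x)+(1-2\lambda)a,\qquad T_{1,2}y=\lambda y+\lambda a+(1-2\lambda)P_{A_2}y.$$

The fixed point is $\bar x=(0.902,0)$, with $2a-\bar x=(0.118,0)$ and $T_{2,1}\bar x=(0.608,0)$. The derivative of $T$ at $\bar x$ has the eigenvector $(0,1)$, with eigenvalue

$$\frac19\Big(1-\frac1{0.118}\Big)\Big(\frac19+\frac7{9\cdot0.608}\Big)\approx-1.15.$$

So $\bar x$ is unstable. The best constant valid for all $\lambda\in(0,1)$ therefore lies between $0.45$ and $0.49$. We have not determined it.
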